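# The Optimal Rate for Estimating the Erdős–Rényi Model under (q, ε)-Oblivious Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the edge probability $p$ of an Erdős–Rényi graph can be estimated against the $(q,\varepsilon)$-oblivious adversary of Lee, Chemmala and Chakravarthy. Their main theorem gives error $O(n^{-1/4})$ with probability $1-1/\sqrt n$ in $O(n)$ time. With the same confidence and runtime, and for any fixed $\varepsilon<1/2$, we obtain error $O(n^{-2/3}(\log n)^{1/6})$ without knowing $q$ or $\varepsilon$. This is polynomially smaller than the best previous guarantee, of order $n^{-1/2}$, which comes from estimators for general vertex corruptions.

We also prove that no estimator does better, even if it reads the whole graph and knows $\varepsilon$. When $p(1-p)\ge 1/n$, the optimal error at confidence $1-\delta$ is of order

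$$\sqrt{p(1-p)}\left(\frac{\sqrt{\log(1/\delta)}}{n}+\frac{\varepsilon^{2/3}\log^{1/6}(1/\delta)}{n^{2/3}}\right)$$

for $\exp(-n^{1/100})\le\delta\le e^{-8}$. A second algorithm, linear in the size of the graph, attains this rate for all $\varepsilon$ bounded away from $1$.

## 1. Introduction

The edge density of $G(n,p)$ estimates $p$ to within $O(1/n)$. If a constant fraction of the vertices may be rewired arbitrarily, the best possible error rises to order $n^{-1/2}$ [1]. Lee, Chemmala and Chakravarthy [10] proposed an intermediate model, in which the corrupted vertices are rewired at a common unknown rate $q$. We show that this model has its own exponent, $2/3$.

### 1.1. Problem Setup

**Definition 1.1** ([10]). *Let $G\sim G(n,p)$ and let $\varepsilon n$ be an integer. The $(q,\varepsilon)$-oblivious adversary picks a uniformly random set $B$ of $\varepsilon n$ vertices, independently of $G$. It then resamples every pair that meets $B$, independently, with edge probability $q$.*

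We observe the corrupted graph and want an estimate $\hat p$ with $|\hat p-p|$ small. Our upper bounds hold for every fixed $B$. As in [10], an $O(n)$-time algorithm is given the degrees, that is, the diagonal of the Laplacian.

### 1.2. Related Work

Acharya, Jain, Kamath, Suresh and Zhang [1] introduced estimation of $p$ under arbitrary vertex corruptions. For $\varepsilon<1/60$, their spectral algorithm has error $\tilde O(\sqrt{p(1-p)}/n+\varepsilon\sqrt{p(1-p)/n}+\varepsilon/n)$. They show that the term $\varepsilon\sqrt{p(1-p)/n}$ is unavoidable even for general oblivious adversaries. Chen, Ding, Hua and Tiegel [5] improve the logarithmic factors and handle every fixed $\varepsilon<1/2$ in polynomial time. These algorithms withstand stronger adversaries than ours, and they also give the best guarantees we know of under Definition 1.1.

The Mean-Adjusted Median of [10] is a linear combination of the mean and median degree. Its $O(n^{-1/4})$ bound [10, Theorem 3.2] is derived by treating the degrees as independent Gaussians. We keep the idea of correcting the bias with degree statistics, and we make no such approximation.

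Our exponent comes from the theory of mixtures. Heinrich and Kahn [8] showed that a two-component mixing distribution has minimax rate $n^{-1/6}$ from i.i.d. samples. Wu and Yang [12] attain such rates by the method of moments. We borrow moment estimation and moment matching from this literature.

For block models, moment estimators based on subgraph counts appear in [2], and classification by gaps between degrees appears in [4]. Castillo and Orbanz [3] show that uniform estimation can be much slower than pointwise estimation, with rate $n^{-1/2}$ in the symmetric two-block model.

Our lower bound starts from the reduction to directed graphs in [1]. That reduction cannot generate the interaction between the labels of two endpoints. We control the interaction by a second-moment bound and a martingale argument, in the spirit of work on spin glasses [6].

### 1.3. Contributions

1. The Skew-Adjusted Mean runs in $O(n)$ time, needs neither $q$ nor $\varepsilon$, and improves the exponent in [10, Theorem 3.2] from $1/4$ to $2/3$ (Theorem 3.1).
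2. The Sign-Corrected Mean attains the optimal dependence on $p$ for every $q$, and tolerates a corrupted majority (Theorem 4.1).
3. A lower bound matches this rate in $n$, $p$, $\varepsilon$ and $\delta$ (Theorem 5.1).

## 2. Notation

$F=[n]\setminus B$ and $f_i=\mathbf 1\{i\in F\}$: the uncorrupted vertices and their indicator.

$\alpha=1-\varepsilon$ and $\eta=p-q$. If $\varepsilon=0$, we set $q=p$.

$A_{ij}$: the observed edge indicators. Given $B$, they are independent with means $M_{ij}=q+\eta f_if_j$.

$D_i$, $x_i=D_i/(n-1)$ and $\mu_i=\mathbb E x_i$: the degree, the normalized degree and its mean given $B$.

$\bar p$: the average of the $x_i$. Its mean is $\theta+O(|\eta|/n)$, where $\theta=p-\varepsilon(2-\varepsilon)\eta$.

$L=\log(1/\delta)$, $\ell=L+\log n$ and $\nu=\sqrt{L/n}$. We assume throughout that $1\le L\le n^{1/100}$.

$\sigma^2=p(1-p)+1/n$, $\kappa=\sigma/\sqrt n$ and $t=|\eta|/\kappa$. Note that $1/n\le\kappa\le\sigma^2$.

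$\rho=\nu+\varepsilon^{2/3}\nu^{1/3}$. The target error is

$$R=\kappa\rho=\sigma\left(\frac{\sqrt L}{n}+\frac{\varepsilon^{2/3}L^{1/6}}{n^{2/3}}\right).$$

The symbols $\lesssim$, $\gtrsim$, $O(\cdot)$, $c$ and $C$ involve constants that depend only on a fixed margin $\gamma>0$. In Section 5 and Appendix C these constants are absolute. We always assume that $n$ exceeds such a constant.

We use Bernstein's inequality in the following form. A sum of independent centered variables, bounded by $b$ and with total variance at most $w$, is $O(\sqrt{wL}+bL)$ with probability at least $1-\delta/20$.

## 3. Skew-Adjusted Mean

Up to $O(|\eta|/n)$, the offset $\mu_i-\theta$ equals $\varepsilon\alpha\eta$ on $F$ and $-\alpha^2\eta$ on $B$. This two-point distribution has mean zero, and its second and third moments are

$$U_*=\varepsilon\alpha^3\eta^2,\qquad V_*=-\varepsilon\alpha^4(1-2\varepsilon)\eta^3.$$

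For $0<\varepsilon<1/2$ and $\eta\neq0$, put $S_*=|V_*|+\sqrt{V_*^2+4U_*^3}=2\varepsilon\alpha^5|\eta|^3$. Direct substitution gives

$$p-\theta=\varepsilon(2-\varepsilon)\eta=-\operatorname{sgn}(V_*)\left(\frac{4U_*^2}{S_*}+\frac{8U_*^5}{S_*^3}\right).\tag{1}$$

Thus the variance and skew of the expected degrees determine the bias of the mean.

Algorithm 1 estimates both from factorial moments, which remove the binomial noise. It enlarges the denominator in (1) by the noise level, so that the correction stays small when the skew cannot be detected. Widely separated degree classes are treated directly. Below, $(D)_r=D(D-1)\cdots(D-r+1)$.

**Algorithm 1** Skew-Adjusted Mean

**Require:** degrees $D_1,\dots,D_n$, confidence parameter $\delta$

1. $\bar p_r\leftarrow\frac1n\sum_i (D_i)_r/(n-1)_r$ for $r=1,2,3$, so that $\bar p_1=\bar p$.
2. $U\leftarrow\bar p_2-\bar p^2$, $\;V\leftarrow\bar p_3-3\bar p\,\bar p_2+2\bar p^3$, $\;\hat\kappa\leftarrow\sqrt{(\bar p(1-\bar p)+1/n)/n}$.
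3. *(Gap test.)* If $\max_i x_i-\min_i x_i\ge\ell^3\hat\kappa$, split the vertices at the midpoint of this range. Let $\hat F$ be the larger class, and **return**
$$\frac{1}{|\hat F|(|\hat F|-1)}\Big(\sum_{i\in\hat F}D_i-\frac{|\hat F|}{n-1}\sum_{i\notin\hat F}D_i\Big).$$
4. If $U\le0$, **return** $\bar p$.
5. $S\leftarrow|V|+\sqrt{V^2+4U^3}+\nu\hat\kappa^3$.
6. **Return** $\bar p-\operatorname{sgn}(V)\,(4U^2/S+8U^5/S^3)$.

**Theorem 3.1.** *Let $\varepsilon\le1/2-\gamma$ and $p,q\in[0,1]$. Algorithm 1 runs in $O(n)$ time and, with probability at least $1-\delta$,*

$$|\hat p-p|\lesssim R+\frac{\varepsilon\sqrt{q(1-q)L}}{n}\lesssim\frac{\sqrt L}{n}+\frac{\varepsilon^{2/3}L^{1/6}}{n^{2/3}}.$$

*In particular, $|\hat p-p|=O(n^{-2/3}(\log n)^{1/6})$ with probability at least $1-1/\sqrt n$.*

The term containing $q$ is at most $R$ whenever $p(1-p)\ge(\varepsilon L/n)^{2/3}$.

*Proof.* The algorithm makes a constant number of passes over the degrees, so it runs in $O(n)$ time.

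We work on the events of Lemmas A.3 and A.4 and, if $t\le n^{1/9}$, of Lemma A.2. Together they have probability at least $1-\delta$. If the gap test fires, then $\hat F=F$ by Lemma A.3, and Lemma A.4 gives the bound.

Suppose it does not fire. Then $t\le n^{1/9}\le\nu^{-1/4}$, and Lemmas A.2 and A.3 give

$$|\bar p-\theta|\lesssim\kappa\nu(1+\sqrt\varepsilon\, t),\qquad |U-U_*|\lesssim\kappa^2\nu(1+\sqrt\varepsilon\, t^2),\tag{2}$$

$$|V-V_*|+\nu\hat\kappa^3\lesssim\kappa^3\nu(1+\sqrt\varepsilon\, t^3),\qquad \hat\kappa\gtrsim\kappa.\tag{3}$$

Moreover,

$$\nu\sqrt\varepsilon\,t\le\sqrt{\varepsilon\nu}=\nu^{1/4}\big(\varepsilon^{2/3}\nu^{1/3}\big)^{3/4}\le\rho.\tag{4}$$

Hence $|\bar p-\theta|\lesssim R$. It remains to show that the correction $\hat p-\bar p$ is within $O(R)$ of $p-\theta$. Note that $U_*$ has order $\kappa^2\varepsilon t^2$ and $|V_*|$ has order $\kappa^3\varepsilon t^3$. Let $K$ be a large constant.

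*Case 1: $\varepsilon\min(t^2,t^3)\ge K\nu$.* By (2) and (3), each of $|U/U_*-1|$, $|V/V_*-1|$ and $\nu\hat\kappa^3/|V_*|$ is $O(\zeta)$, where

$$\zeta=\frac{\nu}{\varepsilon t^2}+\frac{\nu}{\varepsilon t^3}+\frac{\nu}{\sqrt\varepsilon}.$$

Since $\nu/\sqrt\varepsilon\le t\sqrt{\nu/K}$, we have $\zeta\le3/\sqrt K$. For large $K$, therefore, $U>0$, $V$ has the sign of $V_*$, and $S=S_*(1+O(\zeta))$. By (1), the correction equals $(p-\theta)(1+O(\zeta))$. Its error is at most a constant times

$$\kappa\varepsilon t\zeta=\kappa\left(\nu/t+\nu/t^2+\nu\sqrt\varepsilon\,t\right).$$

Here $\nu/t^2\le\varepsilon^{2/3}\nu^{1/3}$ because $t^3\ge\nu/\varepsilon$. Also $\nu/t\le\nu+\nu/t^2$. With (4), the error is $O(R)$.

*Case 2: $\varepsilon\min(t^2,t^3)<K\nu$.* Now $\varepsilon t\lesssim\sqrt{\varepsilon\nu}+\varepsilon^{2/3}\nu^{1/3}\lesssim\rho$, so $|p-\theta|\lesssim R$. It suffices to show that the correction is $O(R)$, and we may assume $U>0$.

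For $r=2,3$ we have $\nu\sqrt\varepsilon\,t^r\le\nu+(\nu t^r)\varepsilon t^r$, and $\nu t^r\le\nu^{1/4}=o(1)$. So (2) and (3) give

$$U\lesssim\kappa^2(\nu+\varepsilon t^2),\qquad |V|\ge\kappa^3(c\varepsilon t^3-C\nu).$$

The second bound and $\hat\kappa\gtrsim\kappa$ imply $S\gtrsim\kappa^3(\nu+\varepsilon t^3)$. Since $S^2\ge4U^3$, the correction has absolute value at most

$$\frac{6U^2}{S}\lesssim\kappa\,\frac{\nu^2+\varepsilon^2t^4}{\nu+\varepsilon t^3}\le\kappa(\nu+\varepsilon t)\lesssim R.\qquad\square$$

**Remark 3.2.** The constant above depends on $\gamma$. When $\varepsilon<1/2$ is known, one can add a guarantee that is uniform in $\varepsilon$. By Hoeffding's inequality, with probability at least $1-\delta$ every $x_i$ is within $\sqrt{\ell/n}$ of $\mu_i$. Since $F$ is a majority, the median $\tilde p$ of the $x_i$ is then within $\sqrt{\ell/n}$ of $p-\eta\varepsilon n/(n-1)$. It follows that the estimator $((2-\varepsilon)\tilde p-\bar p)/(1-\varepsilon)$ of [10] is within $6\sqrt{\ell/n}$ of $p$. On this event, projecting our output onto the interval of that radius around their estimator cannot increase the error, and caps it at $12\sqrt{\ell/n}$. The runtime remains $O(n)$.

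## 4. Sign-Corrected Mean

At $\varepsilon=1/2$ the skew $V_*$ vanishes. When $\varepsilon$ is known, $U$ still determines $|\eta|$, so only the sign of $\eta$ is missing.

The edges reveal this sign. If the entries of a vector $y$ sum to zero, then

$$\sum_{i,j}(q+\eta f_if_j)y_iy_j=\eta\Big(\sum_i f_iy_i\Big)^2.$$

We build $y$ from one part of the graph and evaluate the quadratic form on another.

**Algorithm 2** Sign-Corrected Mean

**Require:** adjacency lists, $\varepsilon$, $\delta$

1. Compute $\bar p$, $U$ and $\hat\kappa$, and run the gap test, as in Algorithm 1.
2. If the test fires, choose the class whose size is closer to $\alpha n$. On a tie, choose the class whose internal edge density is farther from the density between the classes. **Return** its internal density.
3. If $\varepsilon\le1/4$, **return** the output of Algorithm 1.
4. Place each vertex in $I$ or $I'$ by a fair coin. For $i\in I$, let $D_i'$ be its number of neighbors in $I'$, and set $y_i\leftarrow\frac1n\big(D_i'-\frac1{|I|}\sum_{j\in I}D_j'\big)$.
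5. $\Gamma\leftarrow\sum_{i\ne j\in I}A_{ij}y_iy_j+\bar p\,\|y\|_2^2$, where the sum is over ordered pairs.
6. **Return** $\bar p+\operatorname{sgn}(\Gamma)\,\varepsilon(2-\varepsilon)\sqrt{\max(U,0)/(\varepsilon\alpha^3)}$.

**Theorem 4.1.** *Let $\varepsilon\le1-\gamma$ and $p,q\in[0,1]$. Algorithm 2 runs in $O(n+|E|)$ time, where $E$ is the observed edge set. With probability at least $1-\delta$, it satisfies $|\hat p-p|\lesssim R$.*

*Proof.* Each step makes a constant number of passes over the vertices and edges. We use Lemmas A.2, A.3 and B.1 where they apply, and at most three further applications of Bernstein's inequality. The total failure probability is below $\delta$.

If the gap test fires, the classes are $F$ and $B$, and $t\ge1$. For $\varepsilon\ne1/2$, their sizes identify $F$. For $\varepsilon=1/2$, the densities inside $F$, inside $B$ and between them are within $O(\kappa\nu\sqrt{1+t})=o(|\eta|)$ of $p$, $q$ and $q$. So $F$ is chosen in this case too. Its internal density is within $O(\kappa\nu)$ of $p$.

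If the test does not fire, then $t\le n^{1/9}\le\nu^{-1/4}$. For $\varepsilon\le1/4$, the proof of Theorem 3.1 gives error $O(R)$.

For $\varepsilon>1/4$, $R$ has order $\kappa\nu^{1/3}$. Lemma A.2 gives $|\bar p-\theta|\lesssim\kappa\sqrt\nu$ and

$$\left|\sqrt{\max(U,0)}-\sqrt{U_*}\right|\le\min\left(\sqrt{|U-U_*|},\ \frac{|U-U_*|}{\sqrt{U_*}}\right)\lesssim\kappa\sqrt\nu.$$

Here we use the first term of the minimum when $t\le1$ and the second when $t>1$. Thus $|\eta|$ is estimated to within $O(R)$. If $t^3\ge K\nu$, Lemma B.1 shows that the sign is correct. Otherwise $|\eta|\lesssim R$, and a wrong sign costs only $O(R)$. $\square$

## 5. Matching Lower Bound

Replacing $\eta$ by $-\eta$ while holding $\theta$ fixed preserves the first two moments of the offsets in Section 3. We show that the entire graph cannot reliably separate these two hypotheses until the third moment does.

**Theorem 5.1.** *Let $0\le\varepsilon<1$ and $L\ge8$, and let $\theta\in(0,1)$ satisfy $v:=\theta(1-\theta)\ge1/n$. Consider any estimator that is given the corrupted graph, $\varepsilon$ and $\theta$. There are $p,q$ within $\frac12\sqrt{v/n}$ of $\theta$ for which*

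$$\Pr\big(|\hat p-p|\ge cR\big)>\delta,$$

*where $c>0$ is an absolute constant.*

*Proof.* For such $p$ we have $\sigma^2\le3v$, so $R\lesssim\rho\sqrt{v/n}$. It suffices to find two hypotheses whose values of $p$ differ by $\Omega(\rho\sqrt{v/n})$, such that every test errs with probability greater than $\delta$ under one of them.

*Case 1: $\varepsilon\le\nu$.* Here $\rho\le2\nu$. Take $q=p$, with $p=\theta$ or $p=\theta+\frac\nu2\sqrt{v/n}$. The KL divergence of the second law from the first is at most $\binom n2\nu^2/(4n)\le L/8$. By the Bretagnolle–Huber inequality [11, Chapter 2], the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}>2\delta$.

*Case 2: $\varepsilon>\nu$.* For a small absolute constant $c_0$, set

$$\tau=c_0(\nu/\varepsilon)^{1/3},\qquad h=\tau\sqrt{v/n},\qquad p_\pm=\theta\pm\varepsilon(2-\varepsilon)h,\qquad q_\pm=\theta\mp\alpha^2h.$$

Then $\eta=\pm h$ and $p_+-p_-\ge2\varepsilon h\ge c_0\rho\sqrt{v/n}$. Also,

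$$\tau\le c_0,\qquad h\le\tau v,\qquad n\varepsilon^2\tau^6=c_0^6L.\tag{5}$$

For now, let each vertex be corrupted independently with probability $\varepsilon$. We return to $|B|=\varepsilon n$ at the end. The variables $z_i=f_i-\alpha$ are i.i.d. and centered, and

$$M_{ij}=\theta+\eta\alpha z_i+\eta\alpha z_j+\eta z_iz_j.\tag{6}$$

*A more informative experiment.* Let $N=\binom n2$, and write $z_e=z_iz_j$ for a pair $e=\{i,j\}$. Given $z$, draw independently:

- $X_{ij}\sim\mathrm{Ber}(\theta+3\eta\alpha z_i)$ for all ordered pairs $i\ne j$;
- $Y_e\sim\mathrm{Ber}(\theta+3\eta z_e)$ for all unordered pairs $e$;
- a uniform ordering $e_1,\dots,e_N$ of the unordered pairs;
- $J\sim\mathrm{Bin}(N,1/3)$.

The Bernoulli parameters lie in $(0,1)$ by (5). Reveal $X$, $J$ and $(e_s,Y_{e_s})_{s\le J}$, and call the law of these data $\tilde P_\pm$.

From the data, form a graph by using $Y_e$ on the revealed pairs and a uniformly chosen one of $X_{ij},X_{ji}$ on every other pair. Each pair independently uses each of its three sources with probability $1/3$. By (6), the result has exactly the law of the corrupted graph. Any test on graphs is therefore a randomized test in this experiment.

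*A common reference law.* The rows $X_i$ are i.i.d., with a law $\pi_\pm$. Let $Q$ be the law under which the rows follow $\pi_+$ and the $Y_e$ are i.i.d. $\mathrm{Ber}(\theta)$, independent of everything else. The ordering and $J$ are drawn as before. Then

$$\frac{d\tilde P_\pm}{dQ}=\Lambda_\pm Z_J^\pm,\qquad \Lambda_\pm=\prod_i\frac{\pi_\pm(X_i)}{\pi_+(X_i)},\qquad Z_s^\pm=\mathbb E_z\prod_{r\le s}\Big(1\pm\frac{3hz_{e_r}(Y_{e_r}-\theta)}{v}\Big).$$

Here $\mathbb E_z$ averages over the posterior of $z$ given $X$ under the relevant hypothesis. This posterior is a product measure; call its mean vector $m^\pm$.

Put $T=L/8\ge1$ and $\Phi(x)=x-1-\log x\ge0$. Then

$$\Phi(x)\ge T/3\quad\text{for }0<x\le e^{-T}.\tag{7}$$

Fix either sign. For small enough $c_0$, the following hold under $Q$.

- By Lemma C.1, $\mathbb E\,\Phi(\Lambda_\pm)=n\,\mathrm{KL}(\pi_+\|\pi_\pm)\lesssim c_0^6L$. By (7) and Markov's inequality, $\Lambda_\pm\ge e^{-T}$ with probability at least $0.9$.
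- By Lemma C.1 and Markov's inequality, $\|m^\pm\|_2^2\lesssim n\varepsilon^2\tau^2$ with probability at least $0.99$. In that case (5) gives $9\tau^2\|m^\pm\|_2^4/n\le T/120$.
- Given such an $X$, Lemma C.2 shows that $Z_s^\pm\ge e^{-T}$ for all $s\le N/2$, with probability at least $0.9$.
- $J\le N/2$ with probability at least $0.99$.

Hence $Q(d\tilde P_\pm/dQ\ge e^{-L/4})\ge3/4$ for each sign.

Any test outputs one of the two signs with $Q$-probability at least $1/2$. Under the opposite hypothesis, it errs with probability at least $e^{-L/4}/4$. By Lemma C.3, its error probability when $|B|=\varepsilon n$ exactly is at least

$$\tfrac12\big(e^{-L/4}/4\big)^2=e^{-L/2}/32>\delta.\qquad\square$$

## 6. Results

The table compares guarantees against the $(q,\varepsilon)$-oblivious adversary. It takes $p\in(0,1)$ and $\varepsilon>0$ fixed, the worst $q$, and confidence $1-1/\sqrt n$.

| Method | Range of $\varepsilon$ | Runtime | Error |
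|---|---|---|---|
| Mean-Adjusted Median [10] | $<1/2$ | $O(n)$ | $O(n^{-1/4})$ |
| Spectral method [1] | $<1/60$ | $\tilde O(\varepsilon n^3+n^2)$ | $O(n^{-1/2})$ |
| Sum of squares [5] | $<1/2$ | polynomial | $O(n^{-1/2})$ |
| Skew-Adjusted Mean | $<1/2$, unknown | $O(n)$ | $O(n^{-2/3}\log^{1/6}n)$ |
| Sign-Corrected Mean | $<1$ | $O(n+\lvert E\rvert)$ | $O(n^{-2/3}\log^{1/6}n)$ |
| Minimax lower bound | $<1$ | unrestricted | $\Omega(n^{-2/3}\log^{1/6}n)$ |

For general parameters, the second term of $R$ equals

$$\big(\sigma\varepsilon/\sqrt n\big)^{2/3}\big(\sigma\sqrt L/n\big)^{1/3}.$$

This is a weighted geometric mean of the cost of general corruptions and the error without corruption. When $\varepsilon>\nu$ and $p(1-p)\ge1/n$, our error lies below the general lower bound of [1] by a factor of order $(\varepsilon/\nu)^{1/3}$.

## 7. Conclusion

Theorems 4.1 and 5.1 determine the minimax error against the $(q,\varepsilon)$-oblivious adversary up to constant factors. For $\varepsilon$ bounded below $1/2$ and $p(1-p)\ge\max\{1/n,(\varepsilon L/n)^{2/3}\}$, Theorem 3.1 attains it from the degrees alone in $O(n)$ time. The hardest adversary places $q$ close enough to $p$ to hide the direction of the corruption.

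Our upper bounds require $B$ to be independent of the graph, so they do not cover the $(q,\varepsilon)$-omniscient adversary of [10]. We have also not determined the dependence on $1-\varepsilon$ as $\varepsilon\to1$.

## References

[1] J. Acharya, A. Jain, G. Kamath, A. T. Suresh, and H. Zhang. Robust estimation for random graphs. *COLT*, 2022.

[2] P. J. Bickel, A. Chen, and E. Levina. The method of moments and degree distributions for network models. *Annals of Statistics*, 39, 2011.

[3] I. Castillo and P. Orbanz. Uniform estimation in stochastic block models is slow. arXiv:1703.03412.

[4] A. Channarond, J.-J. Daudin, and S. Robin. Classification and estimation in the stochastic blockmodel based on the empirical degrees. *Electronic Journal of Statistics*, 6, 2012.

[5] H. Chen, J. Ding, Y. Hua, and S. Tiegel. Improved robust estimation for Erdős–Rényi graphs: the sparse regime and optimal breakdown point. *NeurIPS*, 2025.

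[6] F. Comets and J. Neveu. The Sherrington–Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. *Communications in Mathematical Physics*, 166, 1995.

[7] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

[8] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[10] H. Lee, G. Chemmala, and A. Chakravarthy. Robust estimation for the Erdös-Rényi model. Manuscript, Brown University.

[11] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

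## A. Proofs for the Skew-Adjusted Mean

Throughout this appendix, $B$ is fixed and $\varepsilon\le1-\gamma$. The first lemma handles the dependence between degrees.

**Lemma A.1.** *Consider a random graph on $[n]$ with independent edges. Suppose $\operatorname{Var}D_i\le s_i^2$ with $s_i\ge1$, and put $u_i=|D_i-\mathbb ED_i|/s_i$. Each of the following holds with probability at least $1-\delta/20$.*

*(a) $\max_i u_i\lesssim\ell$.*

*(b) For fixed functions satisfying $|\varphi_i(D_i)|\le a_i(1+u_i)^3$,*

$$\Big|\sum_i\big(\varphi_i(D_i)-\mathbb E\varphi_i(D_i)\big)\Big|\lesssim\sqrt L\,\|a\|_2+L\ell^3\|a\|_\infty.$$

*Proof.* Bernstein's tail bound gives $\Pr(u_i\ge u)\le2e^{-u/3}$. So each fixed moment of $u_i$ is bounded. For a large constant $C$, also $\max_i u_i\le C\ell$ with probability at least $1-\delta/40$. This proves (a).

Let $\psi_i=\varphi_i(D_i)\mathbf 1\{u_i\le C\ell\}$. Then $\mathbb E\psi_i^2\lesssim a_i^2$ and $|\psi_i|\lesssim\ell^3a_i$. By Cauchy–Schwarz, $|\mathbb E\psi_i-\mathbb E\varphi_i(D_i)|\lesssim a_i/n$.

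Finner's inequality [7] concerns nonnegative functions $g_i$ of independent variables. If each variable enters at most two of the functions, it states that $\mathbb E\prod_i g_i\le\prod_i(\mathbb Eg_i^2)^{1/2}$. Each edge enters two degrees. So for $|\lambda|\le c/(\ell^3\|a\|_\infty)$,

$$\log\mathbb E\,e^{\lambda\sum_i(\psi_i-\mathbb E\psi_i)}\le\frac12\sum_i\log\mathbb E\,e^{2\lambda(\psi_i-\mathbb E\psi_i)}\lesssim\lambda^2\|a\|_2^2.$$

Markov's inequality, optimized over $\lambda$, gives the bound for the $\psi_i$ with failure probability $\delta/40$. On the event that all $u_i\le C\ell$, this implies (b). $\square$

For the corrupted graph, define $\kappa_i=\kappa\sqrt{1+\varepsilon t}$ on $F$ and $\kappa_i=\kappa\sqrt{1+t}$ on $B$. Since $q(1-q)\le p(1-p)+|\eta|$ and $|\eta|\le t\sigma^2$, Lemma A.1 applies with $s_i=n\kappa_i$. The means are $\mu_i=p-\eta\varepsilon n/(n-1)$ on $F$ and $\mu_i=q$ on $B$.

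**Lemma A.2.** *If $t\le n^{1/9}$, then with probability at least $1-3\delta/20$,*

$$|\bar p-\theta|\lesssim\kappa\nu(1+\sqrt\varepsilon\,t),\quad|U-U_*|\lesssim\kappa^2\nu(1+\sqrt\varepsilon\,t^2),\quad|V-V_*|\lesssim\kappa^3\nu(1+\sqrt\varepsilon\,t^3).$$

*Proof.* For $r=1,2,3$, let $g_{r,i}$ be the average of $\prod_{a=1}^r(A_{ij_a}-\theta)$ over distinct $j_1,\dots,j_r\ne i$. Let $H_r=\frac1n\sum_ig_{r,i}$. Expanding the products gives $H_r=\sum_s\binom rs(-\theta)^{r-s}\bar p_s$, with $\bar p_0=1$. Therefore

$$\bar p-\theta=H_1,\qquad U=H_2-H_1^2,\qquad V=H_3-3H_1H_2+2H_1^3.\tag{8}$$

*Means.* By independence, $\mathbb Eg_{r,i}$ is the same average of $\prod_a(M_{ij_a}-\theta)$. Each factor is at most $|\eta|$ in absolute value, so allowing repeated indices changes the average by $O(|\eta|^r/n)$. Thus $\mathbb Eg_{r,i}=(\mu_i-\theta)^r+O(|\eta|^r/n)$. It follows that $\mathbb EH_r=H_r^*+O(|\eta|^r/n)$, where $(H_1^*,H_2^*,H_3^*)=(0,U_*,V_*)$.

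*Fluctuations.* Put $y=x_i-\theta$ and $w=x_i(1-x_i)$. Writing $A_{ij}-\theta=y+(A_{ij}-x_i)$ and using $\sum_{j\neq i}(A_{ij}-x_i)=0$ gives

$$g_{1,i}=y,\qquad g_{2,i}=y^2-\frac w{n-2},\qquad g_{3,i}=y^3-\frac{3yw}{n-2}+\frac{2w(1-2x_i)}{(n-2)(n-3)}.$$

Let $b_i=\kappa(1+\varepsilon t)$ on $F$ and $b_i=\kappa(1+t)$ on $B$, so that $b_i\ge\kappa_i\ge1/n$. We have $|\mu_i-\theta|\lesssim b_i$ and $\mu_i(1-\mu_i)\lesssim nb_i^2$. Hence $|y|\lesssim b_i(1+u_i)$ and $w/n\lesssim b_i^2(1+u_i)$. Consequently $|g_{r,i}|\lesssim b_i^r(1+u_i)^3$.

Lemma A.1(b) now gives

$$\frac{|H_r-H_r^*|}{\kappa^r}\lesssim\nu\big((1+\varepsilon t)^r+\sqrt\varepsilon(1+t)^r\big)+\frac{L\ell^3(1+t)^r}{n}\lesssim\nu(1+\sqrt\varepsilon\,t^r).$$

The last step uses $\sqrt L\,\ell^3(1+t)^3\lesssim\sqrt n$.

Since $\nu t^2\le1$, we have $|H_2|\lesssim\kappa^2(1+\varepsilon t^2)$. Therefore $H_1^2\lesssim\kappa^2\nu(1+\varepsilon t^2)$ and $|H_1H_2|+|H_1|^3\lesssim\kappa^3\nu(1+\sqrt\varepsilon\,t)^3$. Substituting in (8) finishes the proof. $\square$

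**Lemma A.3.** *With probability at least $1-\delta/10$, all of the following hold.*

*(a) $\kappa\lesssim\hat\kappa\lesssim\kappa\sqrt{1+\varepsilon t}$.*

*(b) If the gap test fires, then $t\ge1$ and the two classes are $F$ and $B$.*

*(c) If it does not fire, then $t\le n^{1/9}$.*

*Proof.* Let $\theta'=\mathbb E\bar p$ and $v'=\theta'(1-\theta')$. By concavity, the edge count has variance at most $\binom n2v'$. Bernstein's inequality gives $|\bar p-\theta'|\lesssim\nu(v'+1/n)$. Hence $n\hat\kappa^2$ has order $v'+1/n$.

Now $\theta'$ is a convex combination of $p$ and $q$, with weight at least $\gamma^2/2$ on $p$ and at most $2\varepsilon$ on $q$. So $p(1-p)\lesssim v'\le p(1-p)+2\varepsilon t\sigma^2$, which proves (a).

By Lemma A.1(a), every $x_i$ is within $\Delta=C\ell\kappa\sqrt{1+t}$ of $\mu_i$. The two possible values of $\mu_i$ differ by an amount between $\gamma\kappa t/2$ and $\kappa t$.

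If $t<\ell^{5/2}$, the range of the $x_i$ is $O(\kappa\ell^{5/2})$, and the test does not fire. If $t\ge\ell^{5/2}$, then $\Delta=o(\kappa t)$. The range then has order $\kappa t$, and its midpoint separates $F$ from $B$. This proves (b).

Finally, if $t>n^{1/9}$, then $\ell^3\hat\kappa\lesssim\ell^3\kappa\sqrt{1+t}=o(\kappa t)$, so the test fires. This proves (c). $\square$

**Lemma A.4.** *With probability at least $1-\delta/20$, the expression in step 3 of Algorithm 1, evaluated at $\hat F=F$, is within $O\big((\sigma+\varepsilon\sqrt{q(1-q)})\sqrt L/n\big)$ of $p$.*

*Proof.* Let $k=\varepsilon n$, and let $e(\cdot)$ count edges inside a set or between two sets. The quantity in parentheses in step 3 equals

$$2e(F)+\frac{k-1}{n-1}\,e(F,B)-\frac{2(n-k)}{n-1}\,e(B).$$

The means of the last two terms cancel, so its mean is $|F|(|F|-1)p$. Its variance is $O(n^2\sigma^2+k^2q(1-q))$, and its coefficients are bounded. Apply Bernstein's inequality, divide by $|F|(|F|-1)\gtrsim n^2$, and use $L/n^2\le\sigma\sqrt L/n$. $\square$

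## B. Proofs for the Sign-Corrected Mean

**Lemma B.1.** *Let $1/4\le\varepsilon\le1-\gamma$, $t\le n^{1/9}$ and $t^3\ge K\nu$ for a sufficiently large constant $K$. Then $\operatorname{sgn}\Gamma=\operatorname{sgn}\eta$ with probability at least $1-2\delta/5$.*

*Proof.* Except with probability $e^{-cn}\le\delta/20$, each of $F\cap I$, $B\cap I$ and $F\cap I'$ has size $\Omega(n)$. Fix such a partition. Put $b=\kappa(1+t)$, so that every edge has variance at most $nb^2$. Since $\sum_iy_i=0$,

$$\Gamma=\eta\Big(\sum_{i\in I}f_iy_i\Big)^2+\sum_{i\in I}(\bar p-q-\eta f_i)y_i^2+\sum_{i\ne j\in I}(A_{ij}-M_{ij})y_iy_j.\tag{9}$$

The sum $\sum_if_iy_i$ is linear in the edges between $I$ and $I'$, with coefficients of size at most $1/n$. Its mean is

$$\eta\,\frac{|F\cap I'|\,|F\cap I|\,|B\cap I|}{n|I|},$$

which has absolute value $\Omega(n\kappa t)$. By Bernstein's inequality, its deviation is $O(nb\nu)$. This is $o(n\kappa t)$, because $t\ge\nu^{1/3}$. So the first term of (9) has the sign of $\eta$ and size $\Omega(n^2\kappa^3t^3)$.

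Next apply Lemma A.1 to the bipartite graph between $I$ and $I'$, with $s_i=nb$ and $\varphi_i=u_i^2$. It gives $\max_iu_i\lesssim\ell$ and $\sum_iu_i^2\lesssim n$. The means of the $D_i'$, for $i\in I$, differ by at most $nb$. Hence

$$\|y\|_\infty\lesssim\ell b,\qquad\|y\|_2^2\lesssim nb^2.$$

By Lemma A.2, $|\bar p-q|\lesssim b$, so the second term of (9) is $O(nb^3)$. The edges inside $I$ are independent of $y$. Conditionally on $y$, Bernstein's inequality bounds the third term by a constant times

$$\sqrt{Lnb^2}\,\|y\|_2^2+L\|y\|_\infty^2\lesssim n^2b^3\nu,$$

where we used $nb\ge1$ and $L\ell^2\le n\nu$.

The last two terms of (9) therefore total $O(n^2\kappa^3\nu(1+t)^3)$. For large $K$ and $n$, the first term dominates. The failure probabilities sum to at most $8\delta/20$. $\square$

## C. Proofs for the Lower Bound

We use the notation of Case 2 of Theorem 5.1, with $\tau$ below a small absolute constant. By (5), every $x$ within $3h$ of $\theta$ satisfies $x(1-x)\ge v/2$. Sums without an index run over the relevant finite sample space.

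**Lemma C.1.** *We have $\mathrm{KL}(\pi_+\|\pi_-)\le\chi^2(\pi_+\|\pi_-)\lesssim\varepsilon^2\tau^6$. For both signs, $\mathbb E_{\pi_+}(m_i^\pm)^2\lesssim\varepsilon^2\tau^2$.*

*Proof.* Let $\beta_a=\mathrm{Ber}(\theta+a)^{\otimes(n-1)}$. Then $\pi_\pm=\mathbb E\,\beta_{\pm3h\alpha z}$, where $z=\varepsilon$ with probability $\alpha$ and $z=-\alpha$ otherwise. With $v_0=(\theta+a_0)(1-\theta-a_0)$, a coordinatewise calculation gives

$$\sum\frac{\beta_a\beta_{a'}}{\beta_{a_0}}=\Big(1+\frac{(a-a_0)(a'-a_0)}{v_0}\Big)^{n-1}.\tag{10}$$

Let $z_0$ be a most likely value of $z$, and take $a_0=-3h\alpha z_0$. Then $|z_0|\le\varepsilon$ and $\pi_-\ge\beta_{a_0}/2$. Expanding (10) binomially gives

$$\chi^2(\pi_+\|\pi_-)\le2\sum\frac{(\pi_+-\pi_-)^2}{\beta_{a_0}}=2\sum_{r=0}^{n-1}\binom{n-1}r\frac{\Delta_r^2}{v_0^r},$$

where $\Delta_r=(3h\alpha)^r\big(\mathbb E(z_0+z)^r-\mathbb E(z_0-z)^r\big)$.

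Since $\mathbb Ez=0$, we have $\Delta_0=\Delta_1=\Delta_2=0$. For $r\ge3$, both $\mathbb E|z|^r$ and $|z_0|^r$ are at most $\varepsilon$, so $|\Delta_r|\le2\varepsilon(6h)^r$. Therefore

$$\chi^2(\pi_+\|\pi_-)\le8\varepsilon^2\sum_{r\ge3}\frac{(72\tau^2)^r}{r!}\lesssim\varepsilon^2\tau^6.$$

For either sign, write $\pi_\pm=\alpha\beta^F+\varepsilon\beta^B$ in terms of its two components. Then $m_i^\pm=\varepsilon\alpha(\beta^F-\beta^B)/\pi_\pm$. By (10),

$$\mathbb E_{\pi_\pm}(m_i^\pm)^2\le\varepsilon^2\chi^2(\beta^B\|\beta^F)\le\varepsilon^2(e^{18\tau^2}-1)\lesssim\varepsilon^2\tau^2.$$

Finally, Cauchy–Schwarz and $|m_i^-|\le1$ give

$$\mathbb E_{\pi_+}(m_i^-)^2\le\mathbb E_{\pi_-}(m_i^-)^2+\sqrt{\chi^2(\pi_+\|\pi_-)\,\mathbb E_{\pi_-}(m_i^-)^2}\lesssim\varepsilon^2\tau^2.\qquad\square$$

**Lemma C.2.** *Let $z$ have independent coordinates in $[-1,1]$ and mean vector $m$. Let $|\eta|=h$, $\lambda=9\tau^2/n$ and $T\ge1$, and suppose $\lambda\|m\|_2^4\le T/120$. For a uniform ordering of the pairs and i.i.d. $Y_e\sim\mathrm{Ber}(\theta)$, define*

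$$w_s(z)=\prod_{r\le s}\Big(1+\frac{3\eta z_{e_r}(Y_{e_r}-\theta)}v\Big),\qquad Z_s=\mathbb E_zw_s(z).$$

*With probability at least $0.9$, $Z_s\ge e^{-T}$ for all $s\le N/2$.*

*Proof.* Let $z'$ be an independent copy of $z$, and let $\omega=\sum_iz_iz_i'$. Write $\langle\cdot\rangle_s$ for the average over $(z,z')$ reweighted by $w_s(z)w_s(z')/Z_s^2$. Put $a=1/30$.

*Step 1: $\omega$ is small as long as $Z_s$ is not.* Maclaurin's inequality states that the average product of $s$ distinct members of a list of nonnegative numbers is at most the $s$-th power of their mean. Since $\sum_ez_ez_e'\le\omega^2/2$, it gives, for fixed $z,z'$,

$$\mathbb E\,[w_s(z)w_s(z')]=\mathbb E\prod_{r\le s}(1+\lambda z_{e_r}z'_{e_r})\le\Big(1+\frac{\lambda\omega^2}{2N}\Big)^s\le e^{\lambda\omega^2/2}.$$

Splitting according to whether $\lambda\omega^2>aT$, we obtain

$$\mathbb E\big[\mathbf 1\{Z_s\ge e^{-T}\}\,\lambda\langle\omega^2\rangle_s\big]\le aT+e^{2T}\,\mathbb E_{z,z'}\big[\lambda\omega^2e^{\lambda\omega^2/2}\,\mathbf 1\{\lambda\omega^2>aT\}\big].\tag{11}$$

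Let $\bar\omega=(\omega-\|m\|_2^2)/\sqrt n$. Hoeffding's inequality gives $\Pr(|\bar\omega|\ge u)\le2e^{-u^2/2}$, so $\mathbb Ee^{\bar\omega^2/4}\le3$.

On the event $\lambda\omega^2>aT$, the hypothesis on $m$ gives $|\omega|>2\|m\|_2^2$, and hence $\lambda\omega^2\le36\tau^2\bar\omega^2$. On this event, for small $\tau$,

$$\lambda\omega^2e^{\lambda\omega^2/2}\le e^{\bar\omega^2/8}\le e^{\bar\omega^2/4}\,e^{-aT/(288\tau^2)}.$$

The last term of (11) is thus at most $3\exp(2T-aT/(288\tau^2))$, which is at most $a$ for small $\tau$. So the left side of (11) is at most $2aT$.

*Step 2: stopping.* We have $Z_{s+1}=Z_s(1+\xi_{s+1})$, where

$$\xi_{s+1}=3\eta\langle z_{e_{s+1}}\rangle_s(Y_{e_{s+1}}-\theta)/v.$$

Given the first $s$ pairs and their values, $\xi_{s+1}$ is centered and $|\xi_{s+1}|\le3\tau\le1/2$. For $s\le N/2$, its conditional second moment is at most

$$\frac{\lambda}{N-s}\sum_e\langle z_e\rangle_s^2\le\frac{\lambda\langle\omega^2\rangle_s}{N}.$$

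Let $s_*$ be the smaller of $\lfloor N/2\rfloor$ and the first $s$ with $Z_s<e^{-T}$. For $|\xi|\le1/2$ we have $-\log(1+\xi)\le-\xi+\xi^2$. Summing over $s<s_*$ and applying Step 1 gives

$$\mathbb E[-\log Z_{s_*}]\le\frac N2\cdot\frac{2aT}{N}=aT.$$

By optional stopping, $\mathbb EZ_{s_*}=1$. Hence $\mathbb E\,\Phi(Z_{s_*})\le aT$. By (7) and Markov's inequality, $\Pr(Z_{s_*}<e^{-T})\le3a=0.1$. $\square$

**Lemma C.3.** *Fix either hypothesis. Let $P_j$ be the law of the graph when $B$ is a uniform $j$-set. Let $k=\varepsilon n$, and let $P_{\mathrm{iid}}$ be the average of $P_j$ over $j\sim\mathrm{Bin}(n,\varepsilon)$. For every function $\phi$ from graphs to $[0,1]$,*

$$\big(\mathbb E_{P_{\mathrm{iid}}}\phi\big)^2\le2\,\mathbb E_{P_k}\phi.$$

*Proof.* By Cauchy–Schwarz and convexity, it suffices to show that $\mathbb E_j\sum P_j^2/P_k\le2$.

Put $r=|j-k|$. To draw a uniform $j$-set, first draw a uniform $k$-set $B$. Then flip the labels of a uniform $r$-subset $W$ of a pool. The pool is $B$ if $j<k$ and its complement otherwise. Call its size $n_j$.

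Let $P_B$ be the law of the graph given $B$. Joint convexity of $(x,y)\mapsto x^2/y$ gives

$$\sum\frac{P_j^2}{P_k}\le\mathbb E_{B,W,W'}\sum\frac{P_{B\triangle W}\,P_{B\triangle W'}}{P_B},$$

where $W'$ is an independent copy of $W$ given $B$.

The inner sum factors over pairs. A pair contributes $1$ unless both flips change its edge probability, in which case it contributes at most $1+2h^2/v=1+2\tau^2/n$. Such a pair meets both $W$ and $W'$, so there are at most $n|W\cap W'|+r^2$ of them.

The variable $|W\cap W'|$ is hypergeometric. Its moment generating function is at most that of $\mathrm{Bin}(r,r/n_j)$ [9, Theorem 4]. Therefore

$$\sum\frac{P_j^2}{P_k}\le\exp\Big(\frac{2\tau^2r^2}{n}+\frac{r^2}{n_j}\big(e^{2\tau^2}-1\big)\Big)\le\exp\Big(\frac{6\tau^2r^2}{n_j}\Big).$$

The lower-tail Chernoff bounds for $j$ and for $n-j$ give $\Pr(r^2/n_j\ge u)\le2e^{-u/2}$. The expectation over $j$ is therefore at most $1+12\tau^2/(\tfrac12-6\tau^2)$, which is at most $2$ for small $\tau$. $\square$
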